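# Near-minimax inverse-free solvers for Sylvester matrix equations with real spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse-free method is developed for the Sylvester equation $XA-BX=C$ when $A$ and $B$ are diagonalizable with spectra in known disjoint compact subsets of the real axis. The sets may interlace. The method applies a precomputed bivariate polynomial and uses no inner products. For Hermitian coefficients, the relative error and residual of this polynomial are at most $N+2$ times a worst-case lower bound for all polynomial Krylov methods with the same subspace dimensions. Here $N$ is the number of times the two sets alternate. For non-Hermitian coefficients, the bounds are multiplied by the eigenvector condition numbers. When $N=1$ the factor is $2$, which is sharp, and for two fixed intervals the best factor tends to $1$ as both degrees grow. When $C$ has low rank, the polynomial can be compressed so that storage grows only logarithmically with the accuracy. All results are for exact arithmetic.

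## 1. Introduction

The Sylvester matrix equation

$$XA-BX=C,\qquad X,C\in\mathbb C^{m\times n},\quad A\in\mathbb C^{n\times n},\quad B\in\mathbb C^{m\times m},\tag{1.1}$$

arises in model reduction, control, and the discretization of differential and integral equations [20]. Often $C=UV$, where $U$ has $r\ll m,n$ columns. If shifted solves with $A$ and $B$ are too expensive, the solution must be built from matrix-vector products, preferably without storing a Krylov basis.

Ballew, Trogdon, and Wilber [1] gave two such methods based on Akhiezer polynomial series. Method 1 approximates the sign function of a block matrix, and Method 2 approximates the inverse of the Sylvester operator. Both have error at most a constant times $\varrho^{-k}$ after $k$ steps. For $\sigma(A)\subset[\beta,1]$ and $\sigma(B)\subset[-1,-\beta]$, the values of $\varrho^{-1}$ for Method 1, Method 2, and the polynomial Krylov method [21] are, respectively,

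$$\sqrt{\frac{1-\beta}{1+\beta}},\qquad \frac{1-\sqrt\beta}{1+\sqrt\beta},\qquad \frac{\sqrt{1+\beta}-\sqrt{2\beta}}{\sqrt{1+\beta}+\sqrt{2\beta}}.\tag{1.2}$$

The third is the smallest, and [1] leaves open the construction of a multivariate iteration that attains it. In addition, the constants in [1] are not explicit, and the storage estimate assumes that certain numerical ranks stay bounded.

We construct such an iteration, with an explicit constant and a proved storage bound. We also determine the worst-case performance of polynomial methods for real spectra, up to a factor that depends only on how often the spectral sets alternate.

### 1.1. An approach based on bivariate polynomials

Except in the appendix, $\Sigma_A$ and $\Sigma_B$ are disjoint infinite compact subsets of $\mathbb R$. The matrices $A$ and $B$ are diagonalizable, with $\sigma(A)\subset\Sigma_A$ and $\sigma(B)\subset\Sigma_B$. Let $K$ be the product of the 2-norm condition numbers of their eigenvector matrices, so that $K=1$ for Hermitian coefficients. Put

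$$d=\operatorname{dist}(\Sigma_A,\Sigma_B),\qquad D=\operatorname{diam}(\Sigma_A\cup\Sigma_B),\qquad \kappa=D/d .$$

A *crossing* is a component of $\mathbb R\setminus(\Sigma_A\cup\Sigma_B)$ with one endpoint in each set. The number of crossings is finite and is denoted by $N$. Thus $N=1$ when one set lies to the left of the other.

Let $\mathcal P_{k,\ell}$ be the space of polynomials of degree less than $k$ in $x$ and less than $\ell$ in $y$. For $p=\sum c_{ij}x^iy^j$, define

$$p[Y]=\sum c_{ij}B^jYA^i,\qquad R_p(x,y)=1-(x-y)p(x,y).$$

The approximation $\widehat X=p[C]$ satisfies

$$X-\widehat X=R_p[X],\qquad C-(\widehat XA-B\widehat X)=R_p[C].\tag{1.3}$$

This leads to the minimax problem

$$\mathcal E_{k,\ell}=\min_{p\in\mathcal P_{k,\ell}}\ \max_{\Sigma_A\times\Sigma_B}|R_p| .$$

We compare it with two univariate problems,

$$\delta_A(k)=\sup_{y\in\Sigma_B}\ \min_{\substack{\deg q\le k\\ q(y)=1}}\|q\|_{\Sigma_A},\qquad \delta_B(\ell)=\sup_{x\in\Sigma_A}\ \min_{\substack{\deg q\le \ell\\ q(x)=1}}\|q\|_{\Sigma_B},$$

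where $\|\cdot\|_\Sigma$ is the maximum norm on $\Sigma$. These are the minimax residuals for the hardest of the shifted linear systems with matrices $A-yI$ and $B-xI$. We usually omit the arguments $k$ and $\ell$. Set

$$\eta_{k,\ell}=\begin{cases}\dfrac{\delta_A+\delta_B-2\delta_A\delta_B}{1-\delta_A\delta_B}, & N=1,\\[2ex] \delta_A+\delta_B+N\min\{\delta_A,\delta_B\}, & N\ge2.\end{cases}$$

For $N=1$ we have $\eta_{k,\ell}\le\delta_A+\delta_B$.

**Theorem 1.1.** *Let $\Sigma_A,\Sigma_B\subset\mathbb R$ be disjoint, infinite, and compact.*

1. *For all $k,\ell\ge1$,*
$$\max\{\delta_A,\delta_B\}\le\mathcal E_{k,\ell}\le\eta_{k,\ell}.$$
*Hence $\mathcal E_{k,\ell}/\max\{\delta_A,\delta_B\}$ is at most $N+2$, and at most $2$ if $N=1$.*
2. *If both sets are intervals, then $\mathcal E_{1,1}=\eta_{1,1}$. The factor $2$ cannot be replaced by a smaller constant.*
3. *If both sets are fixed intervals, then $\mathcal E_{k,\ell}/\max\{\delta_A,\delta_B\}\to1$ as $\min\{k,\ell\}\to\infty$.*

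The lower bound also applies to Krylov methods whose coefficients depend on the data (Proposition 2.3).

To describe the storage, let $\nu(\tau)$ be the least degree of a rational function $\Phi$ with $\sup_{\Sigma_A}|\Phi|/\inf_{\Sigma_B}|\Phi|\le\tau$. Lemma 5.1 shows that

$$\nu(\tau)\le N\left\lceil \pi^{-2}\log(16\kappa)\log(64N^2/\tau)\right\rceil,\qquad 0<\tau<1.\tag{1.4}$$

**Theorem 1.2.** *Let $A$ and $B$ be as above, let $C=UV$ with $U\in\mathbb C^{m\times r}$, and fix $k,\ell\ge1$, $\eta\ge\eta_{k,\ell}$, and $0<\theta\le1$. There are coefficients, independent of the matrices, for which Algorithm 1 returns $\widehat X=WZ$ with*

$$\|X-\widehat X\|_F\le(1+\theta)K\eta\,\|X\|_F,\qquad \|C-(\widehat XA-B\widehat X)\|_F\le(1+\theta)K\eta\,\|C\|_F .$$

*If $N=1$, these bounds hold in every unitarily invariant norm. The algorithm uses $(k-1)r$ products with $A$, $(\ell-1)r$ products with $B$, and no inner products. Besides its input, it stores at most $(s+3)r(m+n)$ entries, where*

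$$s\le\nu(\eta)+(N+2)\,\nu\!\left(\frac{\theta}{4k\ell\kappa}\right).$$

In the setting of (1.2), we obtain $\eta_{k,k}\le4\varrho^{-k}$ with the third rate.

### 1.2. Related work

For definite problems, the rate itself is known for Galerkin projection onto Krylov spaces. Simoncini and Druskin [21] bound the absolute error for Lyapunov equations. Kressner and Tobler [14] and Kressner [13] relate the error to multivariate polynomial approximation. Beckermann [3] and Beckermann, Kressner, and Tobler [4] bound the residual by two univariate quantities, with prefactors that grow with the condition number. That reduction is the closest precedent for Theorem 1.1.

The contribution here is a reduction with no condition number, with the sharp constant when $N=1$, and valid for interlaced sets. The residual bound passes at once to minimal residual methods [15] on the same spaces. A different polynomial approach, by separation of the spectra, is due to Nevanlinna [17].

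Low storage at the Krylov rate is also known for symmetric definite problems. Two-pass Lanczos [12] achieves it with twice as many products. Lanczos with compression, due to Casulli, Hrobat, and Kressner [6], achieves it in one pass using Zolotarev poles. Both require inner products. The one-sided iteration of Batakci and Wilber [2] is polynomial in one coefficient matrix but uses shifted solves with the other.

Our compression step combines the Zolotarev construction of Beckermann and Townsend [5] with the standard use of Lebesgue constants to compress a tensor interpolant; see, e.g., [10].

### 1.3. Organization

Section 2 collects the facts we need about extremal polynomials and proves the lower bound. Section 3 treats separated spectra. Section 4 treats interlaced spectra and proves the asymptotic result. Section 5 develops the low-rank solver, and Section 6 compares it with the methods of [1]. Section 7 lists open questions. The appendix gives a weaker theorem for complex spectra.

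## 2. Extremal polynomials and matrix functions

### 2.1. Functions of two matrices

For a bivariate polynomial $R$, let $\|R\|_\infty$ be its maximum modulus on $\Sigma_A\times\Sigma_B$, and let

$$\|R\|_\wedge=\inf\Big\{\sum_t\|u_t\|_{\Sigma_A}\|v_t\|_{\Sigma_B}\ :\ R(x,y)=\sum_t u_t(x)v_t(y)\Big\},$$

where the sums are finite and $u_t,v_t$ are polynomials. Then $\|R\|_\infty\le\|R\|_\wedge$. A function on $\Sigma_A\times\Sigma_B$ has *rank at most $M$* if it is a sum of $M$ products of a function of $x$ and a function of $y$.

**Lemma 2.1.** *We have $\|R[Y]\|_F\le K\|R\|_\infty\|Y\|_F$. In every unitarily invariant norm, $\|R[Y]\|\le K\|R\|_\wedge\|Y\|$.*

*Proof.* In the eigenvector bases, $Y\mapsto R[Y]$ multiplies each entry by a value of $R$ on $\sigma(A)\times\sigma(B)$. This gives the first bound. The second follows from $R[Y]=\sum_tv_t(B)Yu_t(A)$. ∎

### 2.2. Residual polynomials

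The next lemma is classical; see [7]. For an interval it describes a Chebyshev polynomial.

**Lemma 2.2.** *Let $\Sigma\subset\mathbb R$ be infinite and compact, let $G$ be a component of $\mathbb R\setminus\Sigma$, and let $k\ge1$. There are points $x_0<\dots<x_k$ in $\Sigma$, with Lagrange basis $L_0,\dots,L_k$, and a real polynomial $P$ of degree at most $k$ with $\|P\|_\Sigma=1$, such that:*

* (a) *All zeros of $P$ are real. If $G$ is unbounded, then $P$ has $k$ zeros in $(x_0,x_k)$.*
* (b) *$|P(y)|=\sum_i|L_i(y)|\ge1$ for $y\in\overline G$.*
* (c) *$\min\{\|q\|_\Sigma:\deg q\le k,\ q(y)=1\}=1/|P(y)|$ for $y\in G$.*

*Proof.* Fix $y_0\in G$. Approximate $1/(x-y_0)$ on $\Sigma$ by polynomials of degree less than $k$, with weight $|x-y_0|$. The alternation theorem gives, after scaling, a polynomial $P$ with $\|P\|_\Sigma=1$ and points with $P(x_i)=(-1)^i\operatorname{sign}(x_i-y_0)$.

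So $P$ changes sign between consecutive points unless $y_0$ lies between them. This gives at least $k-1$ real zeros, leaving no room for a conjugate pair. It gives $k$ zeros if $G$ is unbounded.

For $y\in G$, the sign of $L_i(y)$ is $(-1)^i\operatorname{sign}(x_i-y_0)$, up to a factor independent of $i$. Lagrange interpolation, continuity, and $\sum_i L_i=1$ give (b). Finally, $|q(y)|\le\|q\|_\Sigma\sum_i|L_i(y)|$ gives (c). ∎

We call $P$ the *extremal polynomial* of $\Sigma$ for $G$. Only finitely many components of $\mathbb R\setminus\Sigma_A$ meet $\Sigma_B$, and vice versa. By (c), the suprema defining $\delta_A$ and $\delta_B$ are therefore attained.

### 2.3. A lower bound for Krylov methods

For fixed $y\in\Sigma_B$, the polynomial $R_p(\cdot,y)$ has degree at most $k$ and equals $1$ at $y$. Hence $\mathcal E_{k,\ell}\ge\delta_A$, and likewise $\mathcal E_{k,\ell}\ge\delta_B$.

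More generally, a block polynomial Krylov method returns an element of

$$\mathcal K_{k,\ell}=\Big\{\sum_{i<k,\ j<\ell}B^jU\,Y_{ij}\,VA^i\ :\ Y_{ij}\in\mathbb C^{r\times r}\Big\}.$$

The following is Greenbaum's worst-case construction for linear systems [11].

**Proposition 2.3.** *For each $k,\ell$, there is an equation (1.1) with $A,B$ real diagonal, spectra in $\Sigma_A,\Sigma_B$, and $r=1$, for which every $\widehat X\in\mathcal K_{k,\ell}$ has relative residual at least $\max\{\delta_A,\delta_B\}$. There is another such equation for which the same holds for the relative error.*

*Proof.* By symmetry, assume $\delta_A\ge\delta_B$, and let $y\in\Sigma_B$ attain $\delta_A$. With the points of Lemma 2.2, put

$$A=\operatorname{diag}(x_0,\dots,x_k),\qquad B=y,\qquad U=1.$$

Let $v$ be the unit row vector with $v_i^2=\delta_A|L_i(y)|$. If $\deg q\le k$ and $q(y)=1$, then the Cauchy–Schwarz inequality gives

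$$1\le\sum_i|L_i(y)||q(x_i)|\le\delta_A^{-1}\|vq(A)\|_2 .$$

For $V=v$, every residual has the form $vq(A)$. For $V=v(A-yI)$, the solution is $v$ and every error has this form. ∎

## 3. Separated spectra: interpolation of the Cauchy kernel

Suppose $N=1$. After a reflection, we may assume $f=\max\Sigma_B<e=\min\Sigma_A$, so that $d=e-f$.

Let $P$ be the degree-$k$ extremal polynomial of $\Sigma_A$ for $(-\infty,e)$. Let $Q$ be the degree-$\ell$ extremal polynomial of $\Sigma_B$ for $(f,\infty)$. By Lemma 2.2, we can choose their signs so that $P(e)=Q(f)=1$. Then $\delta_A=1/P(f)<1$ and $\delta_B=1/Q(e)<1$.

Write the zeros of $P$ as $e+a_i$ and those of $Q$ as $f-b_j$, ordered so that

$$a_0\ge\dots\ge a_{k-1}>0,\qquad b_0\ge\dots\ge b_{\ell-1}>0 .$$

Define the Newton polynomials

$$\omega_i(x)=\prod_{t<i}\Big(1-\frac{x-e}{a_t}\Big),\qquad \vartheta_j(y)=\prod_{t<j}\Big(1-\frac{f-y}{b_t}\Big).$$

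Thus $\omega_k=P$ and $\vartheta_\ell=Q$. The ordering of the zeros gives the following bound.

**Lemma 3.1.** *We have $\|\omega_i\|_{\Sigma_A}\le1$ for $0\le i\le k$, and $\|\vartheta_j\|_{\Sigma_B}\le1$ for $0\le j\le\ell$.*

*Proof.* Fix $x\in\Sigma_A$. The factor $1-(x-e)/a_t$ has modulus at most $1$ exactly when $a_t\ge(x-e)/2$. This holds for an initial segment of indices. So $|\omega_i(x)|$ is first nonincreasing and then nondecreasing in $i$, and it is bounded by $\max\{1,|P(x)|\}=1$. The argument for $\vartheta_j$ is the same. ∎

**Theorem 3.2.** *Let $N=1$, and let $p\in\mathcal P_{k,\ell}$ interpolate $1/(x-y)$ on the product of the zero sets of $P$ and $Q$. Then $R_p$ has rank at most $2$, and $\|R_p\|_\wedge\le\eta_{k,\ell}$.*

*Proof.* Since $x-y=d+(x-e)+(f-y)$,

$$(x-y)\omega_i\vartheta_j=(d+a_i+b_j)\omega_i\vartheta_j-a_i\omega_{i+1}\vartheta_j-b_j\omega_i\vartheta_{j+1}.$$

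For $0\le i<k$ and $0\le j<\ell$, define $c_{00}=1/(d+a_0+b_0)$ and otherwise

$$(d+a_i+b_j)c_{ij}=a_{i-1}c_{i-1,j}+b_{j-1}c_{i,j-1},$$

omitting terms with a negative index. All $c_{ij}$ are positive. For $p=\sum c_{ij}\omega_i\vartheta_j$, the interior terms cancel and leave

$$R_p(x,y)=P(x)\sum_{j<\ell}a_{k-1}c_{k-1,j}\vartheta_j(y)+Q(y)\sum_{i<k}b_{\ell-1}c_{i,\ell-1}\omega_i(x).\tag{3.1}$$

So $R_p$ has rank at most $2$. It vanishes on the grid, which identifies $p$ as the interpolant.

Put

$$\mu_A=\sum_ja_{k-1}c_{k-1,j},\qquad \mu_B=\sum_ib_{\ell-1}c_{i,\ell-1},\qquad \mu=\mu_A+\mu_B.$$

Lemma 3.1 gives $\|R_p\|_\wedge\le\mu$.

To bound $\mu$, use the identity $R_p(z,z)=1$. At $z=f$ we have $P(f)=1/\delta_A$, $\vartheta_j(f)=Q(f)=1$, and $\omega_i(f)\ge1$. Hence (3.1) gives $\mu_A/\delta_A+\mu_B\le1$. Similarly, $z=e$ gives $\mu_A+\mu_B/\delta_B\le1$. Rearranging,

$$\mu_A\le\frac{\delta_A}{1-\delta_A}(1-\mu),\qquad \mu_B\le\frac{\delta_B}{1-\delta_B}(1-\mu).$$

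Adding these inequalities gives $\mu\le\eta_{k,\ell}$, because

$$\frac{\eta_{k,\ell}}{1-\eta_{k,\ell}}=\frac{\delta_A}{1-\delta_A}+\frac{\delta_B}{1-\delta_B}.\tag{3.2}$$

∎

If the sets are intervals with half-lengths $h_A$ and $h_B$, then

$$\delta_A=\frac1{T_k(1+d/h_A)},\qquad \delta_B=\frac1{T_\ell(1+d/h_B)},\tag{3.3}$$

where $T_k$ is the Chebyshev polynomial of the first kind.

*Proof of Theorem 1.1(2).* For $k=\ell=1$, the polynomial $p$ is constant and $x-y$ ranges over $[d,\,d+2h_A+2h_B]$. Hence

$$\mathcal E_{1,1}=\frac{h_A+h_B}{h_A+h_B+d}.$$

This equals $\eta_{1,1}$ by (3.2) and (3.3). For $h_A=h_B=h$, its ratio to $\delta_A=\delta_B$ is $2(h+d)/(2h+d)$, which tends to $2$ as $d/h\to\infty$. ∎

## 4. Interlaced spectra: a contour integral

### 4.1. The residual formula

When $\Sigma_B$ meets several gaps of $\Sigma_A$, each gap has its own extremal polynomial. We combine them through Rosenblum's contour formula for (1.1) [18], replacing each resolvent by a polynomial.

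Choose a point $c_j$ in the $j$th crossing. The lines $\Gamma_j=\{\operatorname{Re}z=c_j\}$ divide the plane into $N+1$ strips, the outer two being half-planes. There is a crossing between any point of $\Sigma_A$ and any point of $\Sigma_B$. So each strip meets exactly one of the sets, and the two types alternate. We call them $A$-strips and $B$-strips. Orient each $\Gamma_j$ so that the adjacent $B$-strip is on its left.

Assign to each $B$-strip a polynomial $P$ of degree at most $k$, and to each $A$-strip a polynomial $Q$ of degree at most $\ell$. Each must have no zeros in the closure of its strip. Let $P_j$ and $Q_j$ be the polynomials of the two strips adjacent to $\Gamma_j$, and define

$$p(x,y)=\sum_{j=1}^N\frac1{2\pi i}\int_{\Gamma_j}\frac{1-P_j(x)/P_j(z)}{x-z}\cdot\frac{1-Q_j(y)/Q_j(z)}{z-y}\,dz.\tag{4.1}$$

The two factors are polynomials in $x$ and $y$ of degrees less than $k$ and $\ell$, respectively. Their coefficients are $O(1/|z|)$. So the integrals converge and $p\in\mathcal P_{k,\ell}$.

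**Lemma 4.1.** *Let $x\in\Sigma_A$ and $y\in\Sigma_B$. Let $P$ belong to the strip containing $y$, and let $Q$ belong to the strip containing $x$. Then*

$$R_p(x,y)=\frac{P(x)}{P(y)}+\frac{Q(y)}{Q(x)}-\sum_{j=1}^NP_j(x)Q_j(y)J_j(x,y),\tag{4.2}$$

*where*

$$J_j(x,y)=\frac{x-y}{2\pi i}\int_{\Gamma_j}\frac{dz}{P_j(z)Q_j(z)(x-z)(z-y)}.$$

*Proof.* Expand the numerator in (4.1) into four terms, each giving an integrand that is $O(|z|^{-2})$. The lines form the positively oriented boundary of the $B$-strips and the negatively oriented boundary of the $A$-strips.

Evaluate the terms containing $1$ and $-P_j(x)/P_j(z)$ by residues in the $B$-strips. The only pole is at $z=y$, and the results are $1/(x-y)$ and $-P(x)/\big(P(y)(x-y)\big)$.

Evaluate the term containing $-Q_j(y)/Q_j(z)$ in the $A$-strips. The only pole is at $z=x$, and the result is $-Q(y)/\big(Q(x)(x-y)\big)$. The fourth term gives the sum in (4.2). ∎

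Estimating $J_j$ by the modulus of its integrand would introduce a dependence on $\kappa$. We avoid this with Schoenberg's representation of the reciprocal of a real-rooted polynomial as a Laplace transform [19].

**Lemma 4.2.** *Let $S$ be a real polynomial with only real zeros, let $c\in\mathbb R$, and suppose $S(c)\ne0$. There is a function $\chi:\mathbb R\setminus\{c\}\to[0,1]$ such that, for real $x,y\ne c$,*

$$\frac{x-y}{2\pi i}\int_{c-i\infty}^{c+i\infty}\frac{dz}{S(z)(x-z)(z-y)}=\frac{\chi(x)-\chi(y)}{S(c)}.$$

*Proof.* Translate so that $c=0$, and let $\xi_1,\xi_2,\dots$ be the zeros of $S$, with multiplicity. Let $\tau_1,\tau_2,\dots$ be independent exponential random variables of mean one. Put $T=\sum_i\tau_i/\xi_i$, with $T=0$ if $S$ is constant. For imaginary $z$,

$$\frac{S(0)}{S(z)}=\prod_i\frac1{1-z/\xi_i}=\mathbb E\,e^{zT}.$$

Close the contour to the left when $t\ge0$ and to the right when $t<0$. This gives

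$$\frac{x-y}{2\pi i}\int_{-i\infty}^{i\infty}\frac{e^{tz}\,dz}{(x-z)(z-y)}=\chi_t(x)-\chi_t(y),\qquad \chi_t(x)=\begin{cases}1-e^{tx}\mathbf 1_{x<0},&t\ge0,\\ e^{tx}\mathbf 1_{x>0},&t<0.\end{cases}$$

Each $\chi_t$ takes values in $[0,1]$. Since $|e^{tz}|=1$ on the contour, Fubini's theorem applies, and we take $\chi=\mathbb E\chi_T$. ∎

### 4.2. Convergence

The real part of a $B$-strip lies in one component of $\mathbb R\setminus\Sigma_A$. Assign to the strip the extremal polynomial of $\Sigma_A$ for that component. Treat the $A$-strips in the same way. By Lemma 2.2(a) and (b), these polynomials have no zeros in their closed strips.

**Theorem 4.3.** *For this choice, $R_p$ has rank at most $N+1$ on $\Sigma_A\times\Sigma_B$, and*

$$\|R_p\|_\infty\le\delta_A+\delta_B+N\min\{\delta_A,\delta_B\}.$$

*Proof.* By Lemma 2.2(c), the first two terms of (4.2) are bounded by $\delta_A$ and $\delta_B$. Applying Lemma 4.2 with $S=P_jQ_j$ gives

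$$J_j(x,y)=\pm\frac{\chi_j(x)-\chi_j(y)}{P_j(c_j)Q_j(c_j)},\qquad 0\le\chi_j\le1.$$

Therefore

$$\|R_p\|_\infty\le\delta_A+\delta_B+\sum_{j=1}^N\frac1{|P_j(c_j)Q_j(c_j)|}.$$

The polynomials $P_j$ and $Q_j$ have no zeros over the $j$th crossing. By Cauchy's theorem, $p$ does not depend on the position of $c_j$ in that crossing. We may therefore let $c_j$ tend to either endpoint.

At the endpoint in $\Sigma_B$, Lemma 2.2 gives $|P_j|\ge1/\delta_A$ and $|Q_j|\ge1$. At the endpoint in $\Sigma_A$, it gives $|P_j|\ge1$ and $|Q_j|\ge1/\delta_B$. Choosing the better endpoint proves the bound.

For the rank, insert the formula for $J_j$ into (4.2). Every term is then either the polynomial $P(x)$ of some $B$-strip times a function of $y$, or the polynomial $Q(y)$ of some $A$-strip times a function of $x$. There are $N+1$ strips. ∎

Together with Section 2.3 and Theorem 3.2, this proves Theorem 1.1(1).

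### 4.3. The asymptotic constant for two intervals

For large degrees, the term $P(x)/P(y)$ in (4.2) is significant only when $y$ is near $f$. We modify $Q$ so that it is small there, at little cost to its growth on $\Sigma_A$.

*Proof of Theorem 1.1(3).* Use the notation of Section 3 and put $c=(e+f)/2$. Let

$$P(x)=T_k\big(1-(x-e)/h_A\big),\qquad g_A(y)=\operatorname{arccosh}\big(1+(e-y)/h_A\big)\quad(y\le e).$$

Then $P(y)=\cosh(kg_A(y))$ for $y\le e$.

Define $w=w(z)$, with $|w|\ge1$, by $(w+w^{-1})/2=1+(z-f)/h_B$, and put $g_B=\log|w|$. The level curves of $g_B$ are confocal ellipses. Hence $|w(z)|\ge w(c)>1$ whenever $\operatorname{Re}z\ge c$.

*Choice of $Q$.* Fix $0<\tau<1/2$. As $\lambda\uparrow1$, the function $(1-w)/(1-\lambda w)$ tends to $1$ uniformly on compact subsets of the open unit disk. On the unit circle its modulus is at most $2/(1+\lambda)$. So, for $\lambda$ near $1$ and $M$ large, the real polynomial

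$$H(w)=(1-w)\sum_{j<M}(\lambda w)^j$$

satisfies

$$H(1)=0,\qquad |H(w)|\le1+\tau\ \text{ for }|w|=1,\qquad |H(w)-1|\le\tau\ \text{ for }|w|\le1/w(c).$$

For $\ell\ge M$, set

$$Q(z)=\tfrac12\big(w^\ell H(1/w)+w^{-\ell}H(w)\big).$$

This is a combination of Chebyshev polynomials in $1+(z-f)/h_B$ of degree at most $\ell$. On $\Sigma_B$ we have $|Q|\le|H(w)|$. Since $|H(w)|\le(1+\tau)|w|^M$ for $|w|\ge1$, all large $\ell$ satisfy

$$|Q(z)|\ge\tfrac12(1-2\tau)|w(z)|^\ell\qquad(\operatorname{Re}z\ge c).\tag{4.3}$$

Thus Lemma 4.1 applies with the single line $\operatorname{Re}z=c$. Write $\delta=\max\{\delta_A,\delta_B\}$. In what follows, all limits are taken as $\min\{k,\ell\}\to\infty$ and are uniform on $\Sigma_A\times\Sigma_B$.

*The integral term.* On the line, $|P(z)|\ge P(c)\ge e^{kg_A(c)}/2$, because $P$ has real zeros. Together with (4.3), this shows that the last term of (4.2) is $O(e^{-kg_A(c)-\ell g_B(c)})$.

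The function $u\mapsto\operatorname{arccosh}(1+u)$ is strictly concave and vanishes at $0$. So $g_A(c)>g_A(f)/2$ and $g_B(c)>g_B(e)/2$. Since $\delta_A\ge e^{-kg_A(f)}$ and $\delta_B\ge e^{-\ell g_B(e)}$, the last term is $o(\sqrt{\delta_A\delta_B})$, and hence $o(\delta)$.

*The other terms.* We have $\delta_B\sim2e^{-\ell g_B(e)}$. Therefore (4.2) and (4.3) give

$$|R_p(x,y)|\le\frac1{P(y)}+\frac{|H(w(y))|}{1-2\tau}\,\delta_B+o(\delta).$$

Choose $t>0$ so that $|H(w(y))|\le\tau$ for $y\in\Sigma_B$ with $y\ge f-t$. For these $y$, use $1/P(y)\le\delta_A$. For $y\le f-t$, use $1/P(y)\le1/P(f-t)=o(\delta_A)$ and $|H(w(y))|\le1+\tau$. In both cases,

$$|R_p(x,y)|\le\Big(\frac{1+\tau}{1-2\tau}+o(1)\Big)\delta .$$

Since $\tau$ is arbitrary and $\mathcal E_{k,\ell}\ge\delta$, the result follows. ∎

## 5. The low-rank solver

### 5.1. Compression and low-rank structure

Applying a general $p\in\mathcal P_{k,\ell}$ could require storing a full Krylov basis. We instead compress the scalar polynomial before any matrix is involved.

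We use the following bound [5]. For intervals $[\alpha_1,\alpha_2]$ and $[\alpha_3,\alpha_4]$ with $\alpha_2<\alpha_3$, there is a rational function of degree at most $j$ whose maximum modulus on one interval, divided by its minimum modulus on the other, is at most

$$4\exp\!\Big(-\frac{\pi^2j}{\log(16\gamma)}\Big),\qquad \gamma=\frac{(\alpha_3-\alpha_1)(\alpha_4-\alpha_2)}{(\alpha_3-\alpha_2)(\alpha_4-\alpha_1)}\le\frac{\alpha_4-\alpha_1}{\alpha_3-\alpha_2}.\tag{5.1}$$

**Lemma 5.1.** *We have $\nu(\tau\tau')\le\nu(\tau)+\nu(\tau')$, and (1.4) holds.*

*Proof.* The first claim follows by multiplying rational functions.

For the second, let $j$ be the integer part of (1.4) given by the ceiling, and put $\zeta^2=4\exp(-\pi^2j/\log(16\kappa))$. Then $16N^2\zeta^2\le\tau<1$.

For the $i$th crossing, apply (5.1) to the convex hulls of the parts of $\Sigma_A\cup\Sigma_B$ on its two sides. Here $\gamma\le\kappa$, and the bound is trivial if a hull is a single point. After scaling, we obtain $\Phi_i$ of degree at most $j$ with $|\Phi_i|\le\zeta$ on the left and $|\Phi_i|\ge1/\zeta$ on the right. So $1/(1+\Phi_i)$ approximates the indicator of the left part to within $\zeta/(1-\zeta)$.

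On $\Sigma_A\cup\Sigma_B$, the indicator of $\Sigma_B$ is a constant plus a signed sum of these $N$ indicators. It is therefore approximated by a rational function $S$ of degree at most $Nj$, with error at most

$$\frac{N\zeta}{1-\zeta}\le\frac{4N\zeta}3\le\frac13.$$

The function $\Phi=S/(1-S)$ satisfies $|\Phi|\le2N\zeta$ on $\Sigma_A$ and $|\Phi|\ge1/(2N\zeta)$ on $\Sigma_B$. Its ratio is at most $4N^2\zeta^2\le\tau$. ∎

**Lemma 5.2.** *Let $p\in\mathcal P_{k,\ell}$. Suppose $\|R_p\|_\infty\le\eta$ and $R_p$ has rank at most $M$ on $\Sigma_A\times\Sigma_B$. For $0<\theta\le1$, there is $\widetilde p\in\mathcal P_{k,\ell}$ that is a sum of*

$$s\le\nu(\eta)+(M+1)\,\nu\!\left(\frac\theta{4k\ell\kappa}\right)$$

*products of univariate polynomials and satisfies $\|R_{\widetilde p}-R_p\|_\wedge\le\theta\eta$.*

*Proof.* Put $\tau=\theta/(4k\ell\kappa)$. Choose rational functions $\Phi_1$ and $\Phi_2$ with ratios at most $\tau\eta$ and $\tau$, and with degrees at most $\nu(\eta)+\nu(\tau)$ and $\nu(\tau)$. On $\Sigma_A\times\Sigma_B$, define

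$$g(x,y)=\frac1{x-y}\left(\frac{\Phi_1(x)}{\Phi_1(y)}-R_p(x,y)\frac{\Phi_2(x)}{\Phi_2(y)}\right).$$

Then $|g|\le2\tau\eta/d$. Since $p=(1-R_p)/(x-y)$,

$$p-g=\frac{1-\Phi_1(x)/\Phi_1(y)}{x-y}-R_p(x,y)\,\frac{1-\Phi_2(x)/\Phi_2(y)}{x-y}.$$

If $\Phi=u/v$ has degree $j$, then

$$\frac{1-\Phi(x)/\Phi(y)}{x-y}=\frac1{v(x)u(y)}\cdot\frac{v(x)u(y)-u(x)v(y)}{x-y}.$$

The last factor lies in $\mathcal P_{j,j}$, so this function has rank at most $j$. Hence $p-g$ has rank at most $\nu(\eta)+(M+1)\nu(\tau)$.

Choose $k$ points $x_i\in\Sigma_A$ and $\ell$ points $y_j\in\Sigma_B$ that maximize the moduli of their Vandermonde determinants (Fekete points). Their Lagrange bases $L_i$ and $L_j^*$ are bounded by $1$ on the respective sets.

Let $\widetilde p$ be the tensor interpolant of $p-g$ on this grid. Interpolation does not increase the rank, and it reproduces $p$. Thus

$$R_{\widetilde p}-R_p=(x-y)\sum_{i,j}g(x_i,y_j)L_i(x)L_j^*(y).$$

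Writing $x-y=(x-c)-(y-c)$ with $c\in\Sigma_A$ gives

$$\|R_{\widetilde p}-R_p\|_\wedge\le 2D\cdot k\ell\cdot\frac{2\tau\eta}d=\theta\eta .$$

∎

### 5.2. Complexity and storage

Let $(\phi_i)$ and $(\psi_j)$ be polynomial bases with three-term recurrences and $\phi_0=\psi_0=1$. Natural choices are the Chebyshev or Akhiezer polynomials of $\Sigma_A$ and $\Sigma_B$. Expand

$$\widetilde p(x,y)=\sum_{t=1}^s\Big(\sum_{i<k}\alpha_{it}\phi_i(x)\Big)\Big(\sum_{j<\ell}\gamma_{jt}\psi_j(y)\Big).$$

**Algorithm 1** (Bivariate low-rank solver for $XA-BX=UV$).

*Input:* $A,B,U,V$, the recurrence coefficients, and the arrays $(\alpha_{it})$ and $(\gamma_{jt})$.

1. Set $Z_t=0\in\mathbb C^{r\times n}$ and $W_t=0\in\mathbb C^{m\times r}$ for $t=1,\dots,s$.
2. For $i=0,\dots,k-1$, form $V\phi_i(A)$ by the recurrence, and add $\alpha_{it}V\phi_i(A)$ to each $Z_t$.
3. For $j=0,\dots,\ell-1$, form $\psi_j(B)U$ by the recurrence, and add $\gamma_{jt}\psi_j(B)U$ to each $W_t$.
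4. Return $W=(W_1\ \cdots\ W_s)$ and the matrix $Z$ with block rows $Z_1,\dots,Z_s$.

*Proof of Theorem 1.2.* Take $p$ from Theorem 3.2 if $N=1$, and from Theorem 4.3 otherwise. Apply Lemma 5.2 with $M=N+1$. Then $\|R_{\widetilde p}\|_\infty\le(1+\theta)\eta$. If $N=1$, also $\|R_{\widetilde p}\|_\wedge\le(1+\theta)\eta$.

The output satisfies $WZ=\widetilde p[UV]$, so the error bounds follow from (1.3) and Lemma 2.1. Each recurrence step after the initial one multiplies a block of $r$ vectors by $A$ or $B$. Each side holds $s$ accumulators and three recurrence blocks. ∎

Apart from the products, the algorithm uses $O((s+1)r(kn+\ell m))$ operations. The $s(k+\ell)$ coefficients can be reused for all problems with the same spectral sets.

**Remark 5.3.** For two fixed intervals, the rank is nearly optimal. Moussa [16, Theorem 1] proved that, on separated compact real sets, the minimum of $\max|1-(x-y)g(x,y)|$ over real functions $g$ of rank $s$ is the Zolotarev number of degree $s$. So any real polynomial with $\|R_p\|_\infty\le\varepsilon$ has rank at least $\nu(\varepsilon)$.

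Now fix $\theta$ and take $\eta=\varepsilon/(1+\theta)$. By (3.3), degrees $k,\ell=O(\log(1/\varepsilon))$ suffice. Theorem 1.2 and Lemma 5.1 then give

$$s\le\nu(\varepsilon)+O(\log\log(1/\varepsilon))\qquad(\varepsilon\to0).$$

## 6. Comparison of methods

### 6.1. Convergence rates

Let $g_A$ and $g_B$ be the real Green's functions of the complements of $\Sigma_A$ and $\Sigma_B$, with pole at infinity.

**Corollary 6.1.** *Suppose both sets are finite unions of nondegenerate intervals, and put*

$$\varrho_A=\exp\min_{\Sigma_B}g_A,\qquad \varrho_B=\exp\min_{\Sigma_A}g_B.$$

*There is a constant $c$, depending only on the sets, such that*

$$\max\{\varrho_A^{-k},\varrho_B^{-\ell}\}\le\mathcal E_{k,\ell}\le\eta_{k,\ell}\le c\,(\varrho_A^{-k}+\varrho_B^{-\ell}).$$

*Proof.* The Bernstein–Walsh inequality gives $\delta_A\ge\varrho_A^{-k}$.

For each real $y\notin\Sigma_A$, the Totik–Widom bound [7, Theorem 3.10] gives

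$$\min\{\|q\|_{\Sigma_A}:\deg q\le k,\ q(y)=1\}\le c_ye^{-kg_A(y)},$$

with $c_y$ independent of $k$. For a single interval this is elementary.

If $P$ is an extremal polynomial, then $\log|P|$ is concave on its gap. So $\delta_A$ is attained at one of the finitely many endpoints of $\Sigma_B$, and $\delta_A=O(\varrho_A^{-k})$. The same argument applies to $\delta_B$. Now use Theorem 1.1. ∎

Before compression, the $k$th iterates of both methods of [1] have the form $p[C]$ with $p\in\mathcal P_{k,k}$. Method 1 uses $p=(q(x)-q(y))/(x-y)$, and Method 2 uses $p=q(x-y)$, for univariate polynomials $q$ of degree less than $k$. The lower bounds of Section 2.3 therefore apply to both.

For two intervals, the comparison with Method 2 holds at every degree. The best polynomial of the form $q(x-y)$ has residual $1/T_k(1+d/(h_A+h_B))$, and

$$\eta_{k,k}\le\frac1{T_k\big(1+d/(h_A+h_B)\big)}.$$

To see this, put $G(h)=1/(T_k(1+d/h)-1)$. Convexity of $T_k$ on $[1,\infty)$ shows that $G(h)/h$ is nondecreasing. Hence $G(h_A)+G(h_B)\le G(h_A+h_B)$, and the claim follows from (3.2).

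### 6.2. Stopping criteria and an example

For Hermitian coefficients and two intervals, Theorem 1.2 gives relative error and residual at most $\varepsilon<1$ when

$$k\ge\frac{\operatorname{arccosh}(2(1+\theta)/\varepsilon)}{\operatorname{arccosh}(1+d/h_A)},\qquad \ell\ge\frac{\operatorname{arccosh}(2(1+\theta)/\varepsilon)}{\operatorname{arccosh}(1+d/h_B)}.$$

By Proposition 2.3, the same inequalities with $2(1+\theta)$ replaced by $1$ are necessary for every polynomial Krylov method in the worst case. Notice that $k$ does not depend on the length of $\Sigma_B$, whereas the degree required by Method 2 grows with both lengths.

For $\Sigma_A=[\beta,1]$ and $\Sigma_B=[-1,-\beta]$, let $\varrho^{-1}$ be the third rate in (1.2). Then

$$\frac2{\varrho^k+\varrho^{-k}}\le\mathcal E_{k,k}\le\eta_{k,k}=\frac4{\varrho^k+\varrho^{-k}+2}.$$

Take $\beta=10^{-4}$ and a tolerance of $10^{-10}$. These formulas show that $k=864$ suffices before compression, and that no polynomial Krylov method can guarantee the tolerance with $k<839$. The best polynomial in the Sylvester operator needs $k=1186$.

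## 7. Discussion and future work

We do not know whether the factor in Theorem 1.1 must grow with $N$, or whether part (3) extends to unions of intervals.

The lower bounds concern the worst case over Krylov approximations. An adaptive method can be faster on a particular spectrum. For linear systems, lower bounds against general randomized matrix-vector algorithms are given in [9].

Like the methods of [1], the solver requires sets enclosing the spectra. Its degrees are also fixed in advance. We have not analyzed rounding errors or the cost of the scalar precomputation, and we report no numerical experiments.

## Appendix A. Complex eigenvalues

For complex sets, we obtain the optimal geometric rate, but not a bounded optimality factor. Define $\delta_A,\delta_B,\mathcal E_{k,\ell},d,D,\kappa$ as before. The bound $\mathcal E_{k,\ell}\ge\max\{\delta_A(k),\delta_B(\ell)\}$ is unchanged.

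**Theorem A.1.** *Let $\Sigma_A,\Sigma_B\subset\mathbb C$ be disjoint, infinite, and compact. Let $p\in\mathcal P_{k,\ell}$ interpolate $1/(x-y)$ on a product of Fekete points. Then $R_p$ has rank at most $2$, and*

$$\|R_p\|_\wedge\le k\ell\kappa\,\big(\delta_A(k-1)+\delta_B(\ell-1)\big).$$

*Proof.* Let $P$ and $Q$ be the monic polynomials with zeros at the nodes $x_i$ and $y_j$. The polynomial $R_p$ vanishes on the grid, has degree at most $k$ in $x$ and at most $\ell$ in $y$, and has no $x^ky^\ell$ term. Hence

$$R_p=P(x)v(y)+u(x)Q(y),\qquad \deg u<k,\quad \deg v<\ell.$$

From $R_p(y_j,y_j)=1$ we get $v(y_j)=1/P(y_j)$. Since the Lagrange basis is bounded by $1$, this gives $\|v\|_{\Sigma_B}\le\ell/\min_{\Sigma_B}|P|$.

Next, $P(x)=(x-x_i)P'(x_i)L_i(x)$ implies $\|P\|_{\Sigma_A}\le D|P'(x_i)|$. So for $y\in\Sigma_B$,

$$|L_i(y)|\le\kappa\,|P(y)|/\|P\|_{\Sigma_A}.$$

If $\deg q<k$ and $q(y)=1$, Lagrange interpolation therefore gives

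$$\|P\|_{\Sigma_A}/|P(y)|\le k\kappa\|q\|_{\Sigma_A}.$$

Thus $\|P\|_{\Sigma_A}\|v\|_{\Sigma_B}\le k\ell\kappa\,\delta_A(k-1)$. The other term is symmetric. ∎

The sequences $\delta_A(k)$ and $\delta_B(k)$ are submultiplicative, so their $k$th roots converge. The upper and lower bounds for $\mathcal E_{k,k}$ therefore have the same geometric rate.

Lemma 5.2 and Algorithm 1 apply without change whenever the values of $\nu$ involved are finite. Diagonalizability can also be dropped if $\Sigma_A$ and $\Sigma_B$ contain the numerical ranges of $A$ and $B$. In that case $\|q(A)\|_2\le(1+\sqrt2)\|q\|_{\Sigma_A}$ by [8], and likewise for $B$. The second bound of Lemma 2.1 then holds with $K=(1+\sqrt2)^2$.
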